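# THE HIGHEST ORDER OF CONVERGENCE OF DETERMINISTIC GRADIENT METHODS: SYMMETRY OF A LIPSCHITZ HESSIAN IS ASYMPTOTICALLY WORTH HALF A VARIABLE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The paper concerns deterministic methods that evaluate functions and first derivatives at one point per iteration, applied to problems with Lipschitz second derivatives. Let $\tau_n>1$ solve $t^n(t-1)=1$. This is the classical order of the secant method in $n$ variables.

For minimization in $n\ge2$ variables with a positive definite Hessian, it is proved that no such method guarantees an R-order above the root $\sigma_n>1$ of
$$t^{n+2}(t^2-1)=3t^2-1 .$$
This root is smaller than $\tau_{n-1/2}$. Conversely, a secant method with deliberately displaced iterates exceeds the order $\tau_n$ for every $n\ge4$. It reaches $\tau_{n-\vartheta}$ for any fixed $\vartheta<1/2$ when $n$ is large. The highest order is therefore $\tau_{n-1/2+o(1)}$ as $n\to\infty$.

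For inequality-constrained problems, the upper bound and the asymptotic formula hold with $n$ replaced by the number of degrees of freedom. The method must start near a Kuhn-Tucker pair satisfying the second-order sufficient condition. Convexity, strict complementarity and constraint qualifications are not needed.

## 1. INTRODUCTION

Wierzbicki [17] studied a quadratic approximation method in which the Hessian of the Lagrangian function is estimated from past gradients. Under a hypothesis on these estimates he obtained the order $2^{1/n}$. He remarked that his inequality points to a higher order, but that estimated Hessians cannot give quadratic convergence. He also asked whether linear independence of the active gradients could be dispensed with. These remarks lead to one question: how fast can any first-derivative method converge, and which features of the problem decide this?

The accepted benchmark is $\tau_n$. Wolfe's secant method [18] has this order when its steps stay in general position [13]. For symmetric and stabilized variants see [2], [5], [16], and for optimality within secant schemes see [10]. Griewank, Schlenkrich and Walther [6] obtain $\tau_n$ for equations without an independence assumption, using adjoint information, and describe it as the best rate to be expected on general problems.

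In minimization, however, the unknown matrix is symmetric, and a method may place its points so as to exploit this. The lower bounds of Nemirovski and Yudin [12] for smooth convex functions let the dimension grow with the number of iterations, so they do not limit the order. Recent work such as [11], [14] concerns particular updates. The author knows of no published result that measures the value of symmetry for arbitrary methods.

Theorem 1 does this for deterministic methods and Lipschitz Hessians. Symmetry improves the order in every dimension $n\ge4$. The improvement is always less than the removal of half a variable, and tends to exactly half a variable as $n$ grows. For constrained problems satisfying the second-order sufficient condition, the relevant number is $n$ minus the rank of the active gradients, whether or not these gradients are independent.

Section 3 constructs a function that resists a given method. Perturbations that vanish at all earlier evaluation points are a classical tool [1], [12], [19]. The new element is a chain of inequalities that follows the components of the error through $n+1$ iterations. Section 4 describes the fast algorithm, and Section 5 states and proves the theorem.

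## 2. PRELIMINARIES

### 2.1. Problems and methods

Consider the problem

$$(1)\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\le0\in\mathbb R^m,\quad x\in\mathbb R^n ,$$

with $L(y,x)=f(x)+\langle y,g(x)\rangle$ and a Kuhn-Tucker pair $(\hat y,\hat x)$. Two assumptions are made throughout.

- The second derivatives of $f$ and $g$ are Lipschitz near $\hat x$.
- The second-order sufficient condition holds: $\langle u,L_{xx}(\hat y,\hat x)u\rangle>0$ for every $u\ne0$ that satisfies $\langle\nabla g_i(\hat x),u\rangle\le0$ for all active $i$, with equality when $\hat y_i>0$.

The number of *degrees of freedom* is
$$d=n-\operatorname{rank}\{\nabla g_i(\hat x):g_i(\hat x)=0\}.$$

An *evaluation* returns $f$, $g$ and their first derivatives at one point. A *method* is any deterministic rule that chooses the next evaluation point, and an estimate of $\hat x$, from the starting data and all earlier answers. Arithmetic is exact and memory is unrestricted. If $x^k$ is the estimate after $k$ evaluations, the *order* of the run is
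$$\liminf_{k\to\infty}\Big(\log^+\frac1{|x^k-\hat x|}\Big)^{1/k}.$$

A method *guarantees* order $t$ on a class if, for each problem in the class, all runs started near enough to $(\hat y,\hat x)$ have order at least $t$. Denote by $\omega_n$ the supremum of the orders that can be guaranteed on unconstrained problems in $n$ variables.

### 2.2. Two families of numbers

For real $n\ge1$, define $\tau_n,\sigma_n>1$ by

$$(2)\qquad \tau_n^n(\tau_n-1)=1,\qquad \sigma_n^{n+2}=3+\frac2{\sigma_n^2-1}.$$

Both roots are unique and decrease with $n$, and $\tau_1=\sigma_1=(1+\sqrt5)/2$. Also $\log\tau_n=(\log n-\log\log n+o(1))/n$.

The inequality of the means gives $t^{3/2}+t^{1/2}+t^{-2}>3$ for $t>1$. Hence, at $t=\sigma_n$,

$$(3)\qquad t^n(t-1)=\frac{3-t^{-2}}{t+1}<\sqrt t<2 .$$

It follows that $\sigma_n<\tau_{n-1/2}$ for $n\ge2$. For these $n$ one has $(t-1)(t^2-1)<1$ at $t=\sigma_n$, so (2) also gives

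$$(4)\qquad t^{n+1}>2+1/t .$$

## 3. A FUNCTION THAT RESISTS A GIVEN METHOD

Fix $n\ge2$, a method and a starting point. Unprimed symbols refer to the stage after $k$ evaluations, and primed symbols to the next stage. In this section $X\lesssim Y$ means $X\le C^{k+1}Y$, with $C$ depending only on $n$.

### 3.1. The construction

Each stage consists of two objects.

- A smooth function $f$ reproduces all answers given so far. It has minimizer $z$ and is quadratic, with Hessian $H$, on an open ball $U$ of centre $z$ and radius $\rho$. No evaluation has been made in $U$.
- A smooth map $\varphi:\mathbb R^n\to\mathbb R^n$ vanishes at all evaluation points. On $U$ it equals $\Phi(x-b)$, where $\Phi$ is invertible and $\rho\le|z-b|/4$.

Initially $f=|x|^2/2$, $|b|=1$, $\varphi=x-b$ and $\rho=1/4$. All Hessians will stay within $1/4$ of the identity, so their norms are uniformly equivalent. In the metric $H$, let $E=z-b$ have length $e$, and let $\varepsilon_1\le\dots\le\varepsilon_n=\varepsilon$ be the singular values of $\Phi$.

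Suppose the method next asks for the point $x$. Choose an $H$-unit vector $s$ such that $\varphi(x)$ is a multiple of $\Phi s$. Put $b'=b+\theta s$, where $b'=x$ if $x\in U$, and $\theta=e$ otherwise. In both cases $|\theta|/e$ lies between positive absolute constants. Let $\Pi$ be the orthogonal projection onto $(\Phi s)^\perp$, identified with $\mathbb R^{n-1}$ when needed.

Let $\chi$ be a smooth cutoff, equal to $1$ on the ball of radius $1/2$ and to $0$ outside the open unit ball. For a symmetric matrix $M$ with $\|M\|\le c_k$, to be chosen, put

$$(5)\qquad f'=f+\chi\Big(\frac{\cdot-z}{R}\Big)\frac{\varphi^TM\varphi}{2\varepsilon},\qquad R=\max(\varepsilon,2\rho).$$

The added term has a double zero at each earlier evaluation point. The new evaluation is answered from $f'$. On $U$,
$$H'=H+D,\qquad D=\Phi^TM\Phi/\varepsilon,\qquad z'-b=(H+D)^{-1}HE .$$
With $s'=s/|s|_{H'}$, complete the stage by

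$$(6)\qquad \varphi'=\Big(\Pi\varphi,\ \min(e,\varepsilon_1)\,\chi\Big(\frac{\cdot-z}\rho\Big)\langle s',\cdot-b'\rangle_{H'}\Big),\qquad \rho'=\tfrac14\min(\rho,|z'-b'|).$$

This is a valid stage provided $|z'-z|\le\rho/4$ and $z'\ne b'$. The first condition is arranged below, and the second follows from Lemma 1.

One has $e'\le Ce$, $\varepsilon'\le C\varepsilon$ and, by interlacing, $\varepsilon_1'\ge\min(e,\varepsilon_1)/C$. Induction gives, independently of the numbers $c_k$,

$$(7)\qquad e\lesssim\rho\lesssim e\lesssim\varepsilon_1\le\varepsilon\lesssim1 .$$

Each component of $\varphi$ is a combination, with bounded coefficients, of the initial affine functions and the cutoff functions introduced in (6). The supports of the latter contain $z$. Therefore
$$|\nabla^2\varphi|\lesssim1,\qquad |\nabla^3\varphi(x)|\lesssim(e+|x-z|)^{-1}.$$
For $|x-z|\le R$ it follows that $|\nabla\varphi|\lesssim\varepsilon$ and $|\varphi(x)|\lesssim\varepsilon(e+|x-z|)$. By the product rule, the added term in (5) has $C^3$ norm $\lesssim\|M\|$. Also $|z'-z|\lesssim\|M\|\rho$. Hence $c_k=C^{-k-1}$, with $C$ large, makes that norm at most $2^{-k-3}$ and gives $|z'-z|\le\rho/4$.

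The functions $f$ thus converge to a strongly convex $C^3$ function that reproduces all the answers. Each ball lies in the concentric half of its predecessor, and the centres converge to the minimizer $\hat x$ of the limit. Consequently

$$(8)\qquad \text{the distance from the $k$-th evaluation point to }\hat x\text{ is }\gtrsim e_k .$$

### 3.2. The choice of one answer

Use coordinates in which $H=I$ and $\Phi=\operatorname{diag}(\varepsilon_j)$. Put $\Psi=\Pi\Phi$, $N=|\Phi s|$ and, for $\lambda>0$,
$$F_\lambda=\lambda\Phi(\Phi^2+\lambda^2)^{-1},\qquad T_\lambda^2=s^T\Phi^2(\Phi^2+\lambda^2)^{-1}s .$$
The matrix $F_\lambda$ selects the components whose $\varepsilon_j$ is close to $\lambda$. The vector $F'_\lambda E'$ is formed in the corresponding coordinates of the next stage.

*Lemma 1. There is a symmetric $M$ with $\|M\|\le c_k$ such that*

$$(9a)\qquad e'\gtrsim|\Phi E|+|E-\theta s|,$$
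$$(9b)\qquad |\langle s',E'\rangle_{H'}|\gtrsim eN^2/\varepsilon,$$
$$(9c)\qquad |\Phi'E'|\gtrsim\varepsilon'^2|\Phi E|/\varepsilon,$$
$$(9d)\qquad |F'_\lambda E'|\gtrsim \frac{N^2}{\varepsilon T_\lambda^2}\,|F_\lambda E|\quad\text{for each nonzero singular value }\lambda\text{ of }\Psi .$$

*Proof.* Since $\Psi s=0$, the left sides dominate, up to constants, the norms of
$$Q_1=(I+D)^{-1}E-\theta s,\qquad Q_2=s^TE-\theta(1+s^TDs),$$
$$Q_3=\Psi(I+D)^{-1}E,\qquad Q_\lambda=\lambda\Psi\big(\Psi^T\Psi+\lambda^2(I+D)\big)^{-1}E .$$

Each $Q$ is a rational function of $M$ of bounded degree. Its denominator varies only by a constant factor on the ball $\|M\|\le c_k$, because $\|D\|\le1/2$. For polynomials of bounded degree on a ball, the supremum of a product is comparable to the product of the suprema, and all norms are equivalent. Apply this to the squared norms of the numerators. It yields one $M$ at which every $Q$ satisfies
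$$|Q(M)|\gtrsim[Q]:=|Q(0)|+\sup_{\|M_1\|\le1}|dQ(0)M_1| .$$

A reflection maps any unit vector to any other, so
$$[Q_1]=|E-\theta s|+|\Phi E|,\qquad [Q_2]\ge|\theta|N^2/\varepsilon,\qquad [Q_3]\ge\|\Psi\Phi\|\,|\Phi E|/\varepsilon .$$
Since $\Phi\Pi=\Psi^T$, one has $\|\Psi\Phi\|\ge\|\Psi\|^2\gtrsim\varepsilon'^2$. This proves (9a), (9b) and (9c).

For (9d), drop the index $\lambda$ from $F$ and $T$, and put
$$G=\lambda\Psi(\Psi^T\Psi+\lambda^2)^{-1},\qquad \kappa(v)=s^T\Phi^2(\Phi^2+\lambda^2)^{-1}v/T^2 .$$
The vector $u=(\Phi^2+\lambda^2)^{-1}(v-\kappa(v)s)$ satisfies $\Phi u\perp\Phi s$. Hence
$$(\Psi^T\Psi+\lambda^2)^{-1}v=u+\kappa(v)s/\lambda^2,\qquad Gv=F(v-\kappa(v)s).$$
With $\kappa=\kappa(E)$, this gives $Q_\lambda(0)=GE$ and
$$dQ_\lambda(0)M_1=-G\Phi M_1(\kappa\Phi s+\lambda GE)/\varepsilon .$$
Because $\|G\Phi\|\le\varepsilon$ and $\lambda\le\varepsilon\lesssim1$,
$$[Q_\lambda]\gtrsim|F(E-\kappa s)|+|\kappa|N\|G\Phi\|/\varepsilon .$$

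Now $Gs=0$, so
$$G\Phi^2s=G(\Phi^2+\lambda^2)s=\lambda\Phi s-(N^2/T^2)Fs .$$
Also $\|G\Phi\|\ge\|G\Psi^T\|\ge\lambda/2$. Therefore $(N^2/T^2)|Fs|\le3N\|G\Phi\|$. Finally $N^2/(\varepsilon T^2)\le2\varepsilon\lesssim1$, and so
$$[Q_\lambda]\gtrsim\frac{N^2}{\varepsilon T^2}\big(|F(E-\kappa s)|+|\kappa||Fs|\big)\ge\frac{N^2}{\varepsilon T^2}|FE| .\qquad\square$$

### 3.3. Growth of the accuracy

Choose $M$ by Lemma 1 at every stage. Write $\preceq$ and $\approx$ for inequality and equality up to $O(k+1)$. Put
$$a=-\log e,\qquad \alpha_j=-\log\varepsilon_j,\qquad \beta=\alpha_n,\qquad S_j=\alpha_j+\dots+\alpha_n,\qquad S_{n+1}=0 .$$
Define three 1-Lipschitz functions:
$$w(\xi)=\min_i\big(-\log|E_i|+|\alpha_i-\xi|\big),$$
$$m(\xi)=\min_i\big(-\log|E_i|+(\alpha_i-\xi)_+\big),\qquad q(\xi)=\min_i\big(-\log|s_i|+(\alpha_i-\xi)_+\big).$$
Let $w_j,m_j,q_j$ be their values at $\alpha_j$. Both $m_j$ and $q_j$ are nondecreasing in $j$. Put
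$$A=w_n,\qquad p_j=q_{j+1}-q_j,\qquad \nu=\beta+q_n .$$
For $\lambda=\exp(-\xi)$, the negative logarithms of $|F_\lambda E|$, $T_\lambda$, $N$ and $|\Phi E|$ equal $w(\xi)$, $q(\xi)$, $\nu$ and $A+\beta$, up to constants. Also $q_1\approx0$ and $a\preceq w_j$. By (7), $a$ and all $\alpha_j$ are $\succeq0$.

*Lemma 2. For every $t>\sigma_n$ one has $a_k=O(t^k)$.*

*Proof.* **Singular values.** The sum of the principal minors of order $r$ of $\Psi^T\Psi$ is
$$N^{-2}\sum_{|J|=r+1}\Big(\prod_{i\in J}\varepsilon_i^2\Big)\sum_{i\in J}s_i^2 .$$
Take the largest term for $r=n-j$. Together with (6) and (7), this gives

$$(10)\qquad S'_{j+1}\approx S_j+q_j-\nu\ \ (j\le n),\qquad \alpha'_{j+1}\approx\alpha_j-p_j\ \ (j<n),\qquad \alpha'_1\approx a .$$

**Components.** On $[\alpha_{j+1},\alpha_j]$, the function $q$ is the minimum of a constant and a function of slope $-1$. Hence $q(\alpha_j-p_j)=q_{j+1}$. Also $w(\alpha_j-p_j)\le w_j+p_j$. So (9b) and (9d) give

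$$(11)\qquad w'_1\preceq a+2\nu-\beta,\qquad w'_{j+1}\preceq w_j+2\nu-\beta-q_j-q_{j+1},$$

while (9a) and (9c) give

$$(12)\qquad a'\preceq A+\beta,\qquad A'\preceq A+\beta' .$$

**Lost progress.** Put $\delta=a+\nu-a'$ and $W=a+S_1$. Since $|\theta|N\le|\Phi E|+\varepsilon|E-\theta s|$, (9a) shows that $\delta\succeq0$. By (10),

$$(13)\qquad W'\approx W+a-\delta .$$

Define $v_0=0$ and $v_j=\big(w_j+p_j-\max(w_j,w_{j+1})\big)_+$ for $1\le j<n$. The next claim is

$$(14)\qquad \textstyle\sum_jv_j\preceq\delta .$$

If the minimum defining $m_j$ is attained at some $i>j$, then $m_{j+1}=m_j$. Otherwise $w_j=m_j$. Since $m_{j+1}\le w_{j+1}$, both cases give
$$v_j\le\big(p_j-(m_{j+1}-m_j)\big)_+ .$$
The bound $|E-\theta s|\lesssim e'$ implies $\min(m_j,a')\approx\min(a+q_j,a')$. Truncation at $a'$ can only reduce the increment $m_{j+1}-m_j$. Hence
$$v_j\preceq(a+q_{j+1}-a')_+-(a+q_j-a')_+ .$$
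The right sides sum to at most $(\delta-\beta)_+\preceq\delta$, which proves (14).

**The chain.** For $0\le j\le n$ put
$$Z_j=\max(w_j,w_{j+1})+2S_{j+1},$$
omitting the undefined terms $w_0$ and $w_{n+1}$. Thus $Z_n=A$. By (10) and (11), whenever the indices are in range,
$$w'_{j+2}+2S'_{j+2}\preceq w_{j+1}+2S_{j+1}-\beta,\qquad w'_{j+1}+2S'_{j+2}\preceq w_j+p_j+2S_{j+1}-\beta .$$
For $j=0$, the second inequality holds with $a$ in place of $w_j+p_j$. It follows that

$$(15)\qquad Z'_0\preceq a+2W-\beta,\qquad Z'_{j+1}\preceq Z_j-\beta+v_j\quad(0\le j<n).$$

**Summation.** It suffices to take $t>\sigma_n$ so close to $\sigma_n$ that $t^n(t-1)<2$ and (4) holds. This is possible by (3). Write $\bar X=\sum_{k=0}^KX_kt^{-k}$. Below, $O(1)$ is uniform in $K$. Terminal terms on left sides may be dropped, since all sequences are $\succeq0$.

From (13),
$$(t-1)\bar W\le\bar a-\bar\delta+O(1).$$
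From (14) and (15),
$$t^{n+1}\bar A+(1+t+\dots+t^n)\bar\beta\le\bar a+2\bar W+t^n\bar\delta+O(1)\le\frac{t+1}{t-1}\,\bar a+O(1).$$
From (12), $t\bar a\le\bar A+\bar\beta+O(1)$. Substitution gives
$$\Big((t-1)t^{n+1}-\frac{t+1}t\Big)\bar A+\Big(t^{n+1}-2-\frac1t\Big)\bar\beta\le O(1).$$
The second coefficient is positive by (4). The second part of (12) gives $\bar\beta\ge(1-1/t)\bar A-O(1)$. Therefore
$$\big(t^{n+2}(t^2-1)-3t^2+1\big)\bar A\le O(1).$$
The bracket is positive. So $\bar A$ is bounded in $K$, and $a_k\preceq A_k=O(t^k)$. $\square$

## 4. A SECANT ALGORITHM WITH DISPLACED ITERATES

A secant matrix is least accurate along its oldest direction. By symmetry, the main error of the next iterate lies along that direction too. The algorithm arranges the geometry so that this error is absorbed by the directions known best at the next iteration. To keep that geometry it adds small displacements to the iterates, at some cost in the accuracy of the matrix.

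From now on, $O(\cdot)$ hides constants independent of $k$, and $e$ is the base of natural logarithms. A prime again marks iteration $k+1$.

### 4.1. Schedules and the basic step

A *schedule* prescribes, for all large $k$:

- numbers $A$, $\gamma\ge0$ and $h\ge0$;
- numbers $\alpha_j$ and $z_j$ for $1\le j\le n$;
- an index $l\in\{0,\dots,n-1\}$, with $l=0$ exactly when $h=0$.

An index $l>0$ is called the *peak*. Put $\beta=\alpha_n$. Put $\mu_j=h$ for $j\le l$ and $\mu_j=0$ for $j>l$. The schedule is *admissible* if the following conditions hold.

**(S1)** $A'=A+\beta+\gamma-k$ and $\beta/k\to\infty$. The numbers $\gamma,h,h',|z_j|,|z'_j|$ are at most $\beta/8$.

**(S2)** $z_j\ge-\mu_j$, with equality at the peak and at $j=n$.

**(S3)** $\alpha_j-\mu_j$ is nonincreasing in $j$, and
$$\alpha_j\ge\beta+2\mu_j,\qquad \alpha'_{j+1}=\alpha_j-\mu_j+\mu_{j+1},\qquad \alpha_1\le\alpha'_1\le A-h-k .$$

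**(S4)** $z'_1+\gamma\le h$ and, for $j<n$,
$$z'_{j+1}+\gamma\le\min\{z_j+\mu_j+\mu_{j+1},\ \alpha_j-\mu_{j+1}-\beta\}.$$

For $s\in\mathbb R^n$ with $s_n\ne0$, let $T_j=|(s_j,\dots,s_n)|$. Let $s_{>j}$ be $s$ with its first $j$ entries set to zero, and define $s_{<j}$ likewise. Orthonormalizing $s$ followed by the coordinate vectors $\mathbf e_1,\dots,\mathbf e_{n-1}$ gives

$$(16)\qquad R_1(s)=\frac s{T_1},\qquad R_{j+1}(s)=\frac{T_{j+1}^2\mathbf e_j-s_js_{>j}}{T_jT_{j+1}}=\frac{T_j^2\mathbf e_j-s_j(s-s_{<j})}{T_jT_{j+1}} .$$

The algorithm stores a point $x$, its gradient $G$, a matrix $B$, and nested subspaces $V_0\subset\dots\subset V_n$ with $\dim V_j=j$. One iteration proceeds as follows.

1. Find $\tilde u_j\in V_j$ with $\langle B\tilde u_i,\tilde u_j\rangle=\delta_{ij}$ for $i\le j$. Put $\tilde E_j=\langle G,\tilde u_j\rangle$.
2. Put $v=\sum_{j\in\{l',n\}\setminus\{0\}}e^{-A'-z'_j}R_j(\tilde E)$ and $x'=x-\sum_j(\tilde E_j-v_j)\tilde u_j$.
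3. Evaluate $G'$. Put $V'_{j+1}=V_j+\operatorname{span}(x'-x)$. Define $B'$ by $B'=B$ on $V_{n-1}$ and $B'(x'-x)=G'-G$.

If an operation is undefined, the point is repeated. Step 3 is the secant update of [18]. Step 1 symmetrizes it in favour of the newer information, an idea found in [2], [15]. The displacement $v$ is the new ingredient.

For the analysis, let $H$ be the positive definite Hessian at $\hat x$. Let $u_j\in V_j$ form an $H$-orthonormal basis, and write $x-\hat x=\sum E_ju_j$. The property to be maintained is

$$(17a)\qquad |E_j|\le2e^{-A-z_j}\text{ for all }j,\qquad |E_j|\ge\tfrac12e^{-A-z_j}\text{ at the peak and at }j=n,$$
$$(17b)\qquad |(B-H)u_j|\le C_je^{-\alpha_j}.$$

Here $C_1\le\dots\le C_n$ are sufficiently large constants that increase sufficiently fast. Inexact gradients are allowed, subject to

$$(18)\qquad |G-H(x-\hat x)|\le e^{-A+h-\alpha'_1}.$$

For exact gradients and large $k$, (18) follows from (17a) and (S3).

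*Lemma 3. Let the schedule be admissible and $k$ sufficiently large. If (17a), (17b) and (18) hold at $k$, then the step is defined and (17a) holds at $k+1$. If (18) also holds at $k+1$, then so does (17b).*

*Proof.* For $i<j$ one has $\langle Bu_i,\tilde u_j\rangle=0$. With suitable signs, (17b) therefore gives
$$\tilde u_j=u_j+\sum_{i\le j}O(e^{-\alpha_i})u_i .$$
Let $s$ be the coordinate vector of $x-x'$ in the basis $u_j$, and write $s=E-v+N$. The new error has coordinates $v-N$ in this basis.

The last display, (18) and the monotonicity in (S3) give $\tilde E_j-E_j=O(e^{-A-\alpha_j+\mu_j})$. Converting the step from the basis $\tilde u$ to the basis $u$ adds $O(e^{-\alpha_j}\sum_{i\ge j}|\tilde E_i-v_i|)$ to component $j$. Hence
$$N_j=O(e^{-A-\alpha_j+\mu_j}).$$
By (S1), $|v|+|N|=O(e^{-A-3\beta/4})$. Therefore $s_j=O(e^{-A-z_j})$, and $T_j$ is within an absolute factor of $e^{-A+\mu_j}$. In particular $s_n\ne0$.

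The inequality $\alpha_i\ge\beta+2\mu_i$ gives $s_iN_i=O(e^{-2A-\beta})$ for every $i$. By (16),
$$\langle R_1(s),N\rangle=O(e^{-A-\beta-h}),$$
$$\langle R_{j+1}(s),N\rangle=O\big(e^{-A-\alpha_j+\mu_{j+1}}+e^{-A-\beta-z_j-\mu_j-\mu_{j+1}}\big).$$
By (S1) and (S4), each $\langle R_j(s),N\rangle$ is thus $O(e^{-k}e^{-A'-z'_j})$.

The maps $R_j$ have derivatives $O(1/|s_n|)$, so $R_j(s)-R_j(\tilde E)=O(e^{-3\beta/4})$. Hence $\langle R_j(s),v\rangle$ differs from its intended value by $O(e^{-A-3\beta/2})=o(e^{-A'-z'_j})$. The vectors $R_j(s)$ are the coordinate vectors of the new basis $u'_j$. This proves (17a) at $k+1$.

The last formula in (16) gives

$$(19)\qquad |(B'-H)u'_{j+1}|\le T_{j+1}^{-1}\Big(|(B'-H)(x'-x)|+\sum_{i\le j}T_i\,|(B-H)u_i|\Big).$$

By (18) at both points, $|(B'-H)(x'-x)|=O(T_1e^{-\alpha'_1})$. This proves (17b) for $u'_1$. By (S3), the right side of (19) is at most $C(1+C_j)e^{-\alpha'_{j+1}}$, with $C$ independent of the $C_i$. It suffices to take $C_{j+1}\ge C(1+C_j)$. $\square$

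**Starting the algorithm.** Let $x^0\neq\hat x$ be near $\hat x$. Take the largest $k$ with $e^{-2A_k}\ge|\nabla f(x^0)|$. This index tends to infinity as $x^0\to\hat x$. Compute $B$ by $n$ forward differences of length $e^{-A}$. Take the coordinate subspaces as $V_j$, and start from
$$x=x^0+\sum_{j\in\{l,n\}\setminus\{0\}}e^{-A-z_j}\tilde u_j .$$
Since $B-H=O(e^{-A})$ and $x^0-\hat x=O(e^{-2A})$, both (17a) and (17b) hold. Thus an admissible schedule with $\liminf A_k/t^k>0$ guarantees order $t$. No constant of the problem has to be known.

### 4.2. Two admissible schedules

*Lemma 4. For $n\ge4$ there is an admissible schedule with $\liminf A_k/t^k>0$ for some $t>\tau_n$.*

*Proof.* Take $t$ close to $\tau_n$. For $n=4,5$ put $\eta=1.1$; here $1.28<t$ and $t^2<1.76$. For $n\ge6$ put $\eta=1$; here $t^2<1.6$. In both cases $\eta<t^2/(t^2-t+1)$. Define
$$c_0=0,\qquad c_1=\eta/t^2,\qquad c_{j+2}=(c_j+2\eta-1)/t^2 .$$
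Then $c_4\ge c_3>1$, and $c_j\ge1$ implies $c_{j+2}>1$. Hence $c_{n-1}>1$.

Fix a small $\theta>0$ and put $z_n=0$ always. For even $k$ prescribe:

- at iteration $k$: $h=0$, $\gamma=\theta t^k$, and $z_j=c_j\theta t^k$ for $j<n$;
- at iteration $k+1$: $l=n-1$, $h=\eta\theta t^k$, $\gamma=0$, $z_{n-1}=-h$, and $z_j=(c_{j-1}-1)\theta t^k$ for $j<n-1$.

Let $b_i=(1+(-1)^i\kappa\theta)t^i$, with $\kappa$ to be chosen. At every iteration $k$, put $\alpha_j=b_{k+n-j}$ for $j<n$ and $\beta=b_k-h_{k-1}$. Define $A$ by (S1), starting from zero.

Condition (S2) and the inequalities between the $z$'s in (S4) hold by the choice of the $c_j$. The gaps between the $\alpha_j$ are of order $t^k$, whereas $h$, $\gamma$ and $z_j$ are $O(\theta t^k)$. So for small $\theta$ only the inequality $\alpha'_1\le A-h-k$ remains to be checked. Summing geometric series gives
$$\frac{A-h-\alpha'_1}{t^k}=\frac1{t-1}-t^n+\theta\,\frac{t^2+t^3-\eta(1+t^3)}{2t^2(t^2-1)}+(-1)^k\theta\Big[c-\kappa\Big(\frac1{t+1}+(-t)^n\Big)\Big]+o(1),$$
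where $c$ depends continuously on $t$ and $\eta$ only.

Choose $\kappa$ to make the square bracket zero. The fraction multiplying $\theta$ is positive by the bound on $\eta$. The term $1/(t-1)-t^n$ vanishes at $\tau_n$. Thus, with $\theta$ fixed, the expression has a positive limit for $t$ slightly larger than $\tau_n$. $\square$

*Lemma 5. Let $0<\vartheta<1/2$. There is $c\in(0,1)$ such that, for all large $n$ and $t=\tau_{n-\vartheta}$, some admissible schedule satisfies*

$$(20)\qquad \beta=(1+o(1))t^k,\qquad \gamma,h=o(1)t^k,\qquad t^{k+n}\le\alpha'_1\le A-ct^k .$$

*Here $o(1)$ tends to zero as $n\to\infty$, uniformly in $k$.*

*Proof.* Fix an integer $L\ge2$ with $(L-1)^2/(LP)>\vartheta$, where $P=2L+3$. As $n\to\infty$, one has $t^P\to1$ and $t^n\to\infty$. Write $k=rP+i$ with $0\le i<P$, and put
$$\theta=\theta_r=(1-1/L)(t-1)t^{rP}.$$
Within each period prescribe the following values.

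| $i$ | $l$ | $h$ | $\gamma$ |
|---|---|---|---|
| $0,\dots,L-1$ | $P+i$ (early peak) | $\theta$ | $\theta$ |
| $L,\dots,2L-2$ | $n-(4L+1-2i)$ (late peak) | $\theta$ | $\theta$ |
| $2L-1$ | $n-3$ (late peak) | $\theta$ | $0$ |
| $2L,\dots,2L+2$ | $0$ | $0$ | $0$ |

A *track* is a sequence of pairs $(k,j)$ with $k-j$ fixed. Its *label* in a period is the value of $n-j$ at the start of that period. The early peak stays on one track. The late peak visits the labels $3L+1,3L,\dots,2L+2$, once each.

Define $\alpha_j$ as $t^{k+n-j}$ with two corrections. Add the values of $h$ at present or future visits of an early peak to the track. Subtract the value of $h$ at a past visit of a late peak. This gives the recursion in (S3).

Let $\Gamma_j$ be the sum of $\gamma$ over the $n-j$ iterations beginning with $k$. Define
$$z'_1=h-\gamma,\qquad z'_{j+1}=\min\{z_j+\mu_j+\mu_{j+1}-\gamma,\ \Gamma'_{j+1},\ 3L\theta\},$$
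and then replace the value at the new peak by $-h'$. Initially, take $z_j=\min\{\Gamma_j,3L\theta\}$ away from the peak and $z_l=-h$.

**Condition (S2).** Put $\zeta_j=\min\{2L,\ L-1+(j-P)/(2P)\}$. The induction hypothesis at the start of a period is

$$(21)\qquad z_j\ge0\ \ (j<P),\qquad z_j\ge\min\{\Gamma_j,\zeta_j\theta\}\ \ (j>P).$$

Along a track, $\Gamma$ decreases by $\gamma$ at each step. So all lower bounds in the following list may be understood as truncated at $\Gamma$.

- Newly created tracks stay nonnegative.
- Tracks starting with $j\le P$ stay at least $-\theta$. They gain $(L+1)\theta$ during the late peak, and end with at least $L\theta$.
- Tracks starting with $j>P$ and label above $3L+1$ lose $\theta$ in each of the first $L$ steps. They are nonnegative for $i<L$ and at least $-\theta$ at $i=L$. They then gain $(L+1)\theta$ and end with at least $(\zeta_j+1)\theta$.
- Tracks with label at most $3L+1$ have $\zeta_j=2L$ when $n$ is large. The total of $\gamma$ in a period is $(2L-1)\theta$, so they stay nonnegative until a visit of the peak.
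- A visited track with label $x$ stays at least $-\theta$ and ends with at least $(x-2L-2)\theta$. If it continues into the next period, its $\Gamma$ is then at most $(x-2L-3)t^P\theta$, which is smaller.

These bounds give (S2), since $\Gamma_n=0$. They also show that the replacement at a peak never raises a value. As $t^P\to1$, they reproduce (21) in the next period.

**Condition (S4).** Only the bound by $\alpha_j-\mu_{j+1}-\beta$ remains. Put $x=n-j$. The left side of (S4) is at most $\min\{\Gamma_j,(3L+1)\theta\}$. The required bound is at least $t^{k+x}-t^k-2\theta\ge(x-2)\theta$, which suffices when $x\ge3L+3$.

For smaller $x$, observe that $t^{k+x}-t^k$ exceeds $\Gamma_j$ by at least $\theta$ for each remaining step with $\gamma=0$. The subtractions occur in three cases.

- A track with $j<l$ during the late peak has three such steps left, and needs two.
- A track lowered in this period has at least one such step left when $i\ge2L$, and needs one.
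- If a track was lowered in the previous period, then $\beta$ was lowered by the same amount.

**Conditions (S1) and (S3).** The gap $t^{k+n-j}-t^{k+n-j-1}$ is at least $\theta/(1-1/L)$. Away from the early indices, the corrections and $\mu$ reduce it by at most $\theta$. At the early indices $j=O(L)$, the corrections are $O(L\theta)$ and the gap is of order $t^n\theta$. So $\alpha_j-\mu_j$ decreases by at least $1/L$ of each gap, and $\alpha'_1\ge\alpha_1$ with the same margin. Since $l\le n-3$, also $\alpha_j\ge\beta+2\mu_j$.

Period $r$ contributes $(2L-1)\theta_r$ to $A$ through $\gamma$, and removes $L\theta_r$ through $\beta$. Hence
$$A=t^k\Big(\frac1{t-1}+\frac{(L-1)^2}{LP}+o(1)\Big)-O(k^2),$$
whereas $t^n=t^\vartheta/(t-1)$ gives
$$\alpha'_1=t^k\Big(\frac1{t-1}+\vartheta+o(1)\Big).$$
This proves (20) for large $k$, together with the remaining conditions. $\square$

### 4.3. Constraints without the full-rank postulate

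**Reduction to regular equations.** Put
$$\varrho(y,x)=|L_x(y,x)|+|\min(y,-g(x))| .$$
The following known error bound is used [7], [9, Ch. 1]. Under the second-order sufficient condition, with no constraint qualification, $|x-\hat x|=O(\varrho(y,x))$ near $(\hat y,\hat x)$. Identifying the active set and the rank from such a bound follows [3], [8], [17], [20].

Let $\varrho$ be the residual at the starting pair $(y^0,x^0)$. If it is zero, then $x^0=\hat x$. Otherwise, for a close start, the test $g_i(x^0)\ge-\sqrt\varrho$ identifies the active set.

In the active Jacobian at $x^0$, find the largest order for which some minor exceeds $\sqrt\varrho$ in modulus, and take the largest minor of that order. The order is $n-d$, and the minor is bounded away from zero. Call its constraints $\mathbf c$ and its variables $\zeta$, so that $x=(\xi,\zeta)$ with $\xi\in\mathbb R^d$. Put $\tilde f=f+\sum_{i\text{ active}}y^0_ig_i$.

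All active gradients at $\hat x$ lie in the span of the selected ones. Hence $\hat x$ is stationary for minimizing $\tilde f$ subject to $\mathbf c=0$, with a multiplier $O(|y^0-\hat y|)$. The Lagrangian Hessian $W$ of this problem is close to $L_{xx}(\hat y,\hat x)$. It is therefore positive definite on the subspace tangent to all active constraints.

Let $\zeta(\xi)$ solve $\mathbf c=0$. The function $F(\xi)=\tilde f(\xi,\zeta(\xi))$ then has a Lipschitz Hessian, positive definite at its minimizer $\hat\xi$. All constants are uniform over close starting pairs.

**Simulating the gradient of $F$.** Restoring feasibility would cost extra evaluations. They can be avoided as follows. One evaluation at $x$ supplies
$$J=-\mathbf c_\zeta^{-1}\mathbf c_\xi,\qquad \lambda=-\mathbf c_\zeta^{-T}\nabla_\zeta\tilde f,\qquad r=\nabla_\xi\tilde f+J^T\nabla_\zeta\tilde f .$$
On the manifold $\mathbf c=0$, the matrix $J$ is the derivative of $\zeta(\xi)$, and $r=\nabla F$. Let $\hat K$ and $\hat\Lambda$ be the derivatives of $J$ and $\lambda$ along the manifold at $\hat\xi$. Keep estimates $K$ and $\Lambda$ of them, updated from the observed $J$ and $\lambda$ by the rule of Step 3.

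Run the algorithm in $\xi$. Writing $\Delta=\xi'-\xi$, use

$$(22)\qquad G=r(x)+\Lambda^T\mathbf c(x),\qquad \zeta'=\zeta-\mathbf c_\zeta^{-1}\mathbf c(x)+J(x)\Delta+\tfrac12K[\Delta]\Delta .$$

The correction in $G$ is the one occurring in the gradient of Fletcher's penalty function [4].

To start, use $\varrho$ in place of $|\nabla f(x^0)|$. Forward differences in all $n$ variables give $B$, $K$ and $\Lambda$ with errors $O(e^{-A})$. Accompany the initial displacement of $\xi$ by $J(x^0)$ times that displacement in $\zeta$.

*Lemma 6. For fixed $\vartheta\in(0,1/2)$ and sufficiently large $d$, this algorithm, with the schedule of Lemma 5 in dimension $d$, guarantees order $\tau_{d-\vartheta}$.*

*Proof.* Put $Z=\binom IJ$. At $\hat x$, differentiation gives
$$r_\zeta=Z^TW_{\cdot\zeta},\qquad \hat\Lambda=-\mathbf c_\zeta^{-T}W_{\zeta\cdot}Z .$$
By the symmetry of $W$, the map $r+\hat\Lambda^T\mathbf c$ has zero $\zeta$-derivative at $\hat x$.

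Let $\delta=|\zeta-\zeta(\xi)|$ and $\epsilon=e^{-A+h}$, and let $\kappa$ be the sum of the errors of $K$ and $\Lambda$. While (17a) holds and $\delta\le\epsilon$, Taylor's formula gives

$$(23)\qquad G-\nabla^2F(\hat\xi)(\xi-\hat\xi)=O\big(\epsilon^2+\delta(\kappa+\epsilon)\big),\qquad \delta'=O(\delta\epsilon+\epsilon^3+\kappa\epsilon^2).$$

Add two induction hypotheses to (17a) and (17b), with $c$ as in (20):

- $\delta\le\exp\big(-2A+(1+c/2)t^k\big)$;
- the errors of $K$ and $\Lambda$ obey (17b) with $\tilde\alpha_j=\alpha_j-2t^{k-j}$ in place of $\alpha_j$.

Both hold initially. Below, $o(1)$ is small once $d$, and then $k$, are large.

The second hypothesis gives $\kappa\le\exp(-(1-o(1))t^k)$. By (23), the gradient error is then at most $\exp(-2A+(c/2+o(1))t^k)$. By (20), this implies (18). So Lemma 3 gives (17a) at $k+1$.

Since $A'-A=(1+o(1))t^k$, (23) also gives
$$\delta'\le\exp\big(-2A'+(1+o(1))t^{k+1}\big),$$
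which is the first hypothesis at $k+1$.

The new secant pairs for $K$ and $\Lambda$ have errors, per unit step, of size
$$O\big((\epsilon^2+\delta+\delta')/\epsilon\big)=O(e^{-\tilde\alpha'_1}).$$
The modification of $\alpha_j$ changes each gap by the fraction $2t^{-d}<1/L$, so it preserves the monotonicity in (S3). Hence (19), applied to $K$ and $\Lambda$, gives the second hypothesis at $k+1$.

Now (18) holds at $k+1$, and Lemma 3 closes the induction. Thus $|x-\hat x|=O(\epsilon)$, with one evaluation per iteration. $\square$

## 5. THE HIGHEST ORDER OF CONVERGENCE

*Theorem 1. Consider deterministic methods and problems satisfying the assumptions of Section 2.1.*

*a) Let $n\ge2$. For every method there is a strongly convex $C^3$ function, within $1/4$ of $|x|^2/2$ in the $C^3$ norm, on which the method has order at most $\sigma_n$ from every rational starting point. Hence*
$$\omega_n\le\sigma_n<\tau_{n-1/2}.$$

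*b) For every $n\ge4$ one has $\omega_n>\tau_n$.*

*c) For every $\vartheta\in(0,1/2)$ and all sufficiently large $n$, one has $\omega_n\ge\tau_{n-\vartheta}$. Hence $\omega_n=\tau_{n-1/2+o(1)}$.*

*d) Consider problems (1) in $n$ variables with $d$ degrees of freedom, where $n\ge d\ge2$. No method guarantees an order above $\sigma_d$. For every $\vartheta\in(0,1/2)$ and all $d\ge d_0(\vartheta)$, the order $\tau_{d-\vartheta}$ can be guaranteed. The threshold $d_0$ does not depend on $n$ or $m$, and neither a constraint qualification nor strict complementarity is required.*

Two comments precede the proof. Part a) places no restriction on the evaluation points. It covers line searches, finite differences and unlimited memory, provided every evaluation is counted. The bounds are also close in low dimension: parts a) and b) give $1.3247<\omega_4<1.3320$.

*Proof.* By (8) and Lemma 2, any method with a fixed start can be resisted by a function of the stated kind. The distance from its $k$-th evaluation point to $\hat x$ is at least $\exp(-O(t^k))$ for every $t>\sigma_n$.

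To treat all rational starts with one function, list them so that each occurs infinitely often, and form a single combined method. Suppose it has used $K_{i-1}$ evaluations. It then runs the given method from the $i$-th start for $k_i=i(K_{i-1}+1)$ evaluations, and evaluates once more at the resulting estimate. Thus $K_i/k_i\to1$.

Apply the construction to the combined method. For each rational start, the corresponding estimates show that the order is at most $\sigma_n$. Every neighbourhood of $\hat x$ contains rational points, so $\omega_n\le\sigma_n$. Together with (3), this proves a).

Parts b) and c) follow from Lemma 3 and the starting procedure, with the schedules of Lemmas 4 and 5. The asymptotic formula also uses a).

The second assertion of d) is Lemma 6. For the first, consider minimizing
$$f(x_1,\dots,x_d)-\sum_{i>d}x_i\qquad\text{subject to } x_i\le0\ \ (i>d).$$
This problem has $d$ degrees of freedom, and its multipliers and last $n-d$ coordinates are known. A method for it therefore yields a method for $f$ with the same evaluation count, and a) applies. $\square$

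## 6. CONCLUSIONS

For Lipschitz second derivatives, the remark in [17] that estimated Hessians cannot give quadratic convergence is a theorem about all deterministic methods, once there are at least two degrees of freedom. The order $2^{1/n}$ can nevertheless be improved to $\tau_{d-1/2+o(1)}$ as $d\to\infty$, and this formula is sharp. Under the second-order sufficient condition, dependent and weakly active constraints do not change it.

The exact value of $\omega_n$ for a given $n\ge2$ is not determined here. In particular, it is not shown whether $\omega_n=\tau_n$ for $n=2$ and $n=3$. The upper bound makes no claim about randomized methods or about classes of functions smoother than $C^3$. The algorithm serves to identify the attainable order, and no advantage at ordinary machine precision is claimed.
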